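\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\unit}{\mathbf{1}_{\emptyset}}

\title[Spectral factorization for Tsirelson measures]{Spectral factorization and a Ramsey obstruction for the Tsirelson spectral measures of noise filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which measures occur as the Tsirelson spectral measure of the likelihood of a filtered Wiener noise, and whether the filter can be chosen with a causal inverse. For the cylindrical Wiener noise we prove a nonlinear spectral factorization theorem. A spectral density is realized exactly by an invertible filter if its convolution logarithm is almost everywhere lower semicontinuous and is at least $c^n$ on sets of $n$ points, for some $c>0$. For the scalar noise this statement is false, because Ramsey's theorem forces an associated power series to be nonnegative. For exchangeable sets of bounded cardinality and short horizons, the strict form of this constraint is necessary and sufficient. Two relaxed forms of the scalar problem are solved completely. We determine the measures which are dominated by the spectral measure of an invertible filter, and the total variation closure of the laws of spectral sets seen through a window $[0,t]$, $t<1$.
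\end{abstract}

\maketitle

\noindent{\bf Keywords :} Stochastic analysis, noise filtering, Tsirelson's spectral measure, spectral factorization, innovation problem.\\
{\bf Mathematics Subject Classification :} 60H30; 60H40; 60G35; 05D10.

\section{Introduction}

The subject of this paper is the synthesis of a causal filter of the \textsc{Wiener} noise with a prescribed \textsc{Tsirelson} \emph{spectral measure}. To a square integrable functional $f$ of a noise, \textsc{Tsirelson} \cite{TS1,TS2} attaches a finite measure $\rho_f$ on the compact subsets of the time axis. For the \textsc{Wiener} noise it is carried by the finite sets. \textsc{Lassalle} \cite{LAS} brought this object into filtering theory. For a filter $Y=B+u(B)$ whose output has a square integrable density $f_Y$, he bounded $\rho_{f_Y}(\{K\subset[0,t]\})$ in terms of $u$, under a \textsc{Girsanov} condition. Equality holds exactly when the filter has a realizable inverse, and this leads to a criterion for the innovation conjecture. He proposed $\rho_{f_Y}$ as a nonlinear replacement for the power spectrum.

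The use of the power spectrum in linear filtering rests on theorems which go from the spectrum to the filter (see \cite{KOO}). One knows which measures are spectra. Moreover, by \emph{spectral factorization}, every spectral density with an integrable logarithm comes from a causal filter whose input can be recovered causally. We look for statements of this kind for $\rho_{f_Y}$, and consider three questions.

\begin{enumerate}[{\bf (1)}]
\item Which measures are exactly equal to $\rho_{f_Y}$ for an invertible filter?
\item Which measures are dominated by such a $\rho_{f_Y}$? In particular, can a lower bound on the spectral measure rule out the innovation conjecture?
\item Which random sets can be approximated by the part of a spectral set lying in a time window?
\end{enumerate}

Concerning $(1)$, the answer depends on the multiplicity of the noise. For the cylindrical noise, Theorem~\ref{ThFact} is a factorization theorem in which the logarithm is taken for the convolution associated with the union of sets. It applies when this logarithm is almost everywhere lower semicontinuous and bounded below by $c^{|K|}$. It covers, for instance, the set of $N$ independent uniform points for every log-convex law of $N$. For the scalar noise, each of these measures is still realized at any given finite time resolution (Corollary~\ref{CorRes}). Exact realization can nevertheless fail. Theorem~\ref{ThRamsey} gives an obstruction, which rules out a slightly perturbed \textsc{Poisson} process of triples. It also yields necessary and sufficient conditions for two classes of exchangeable sets (Corollary~\ref{CorExch}).

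Questions $(2)$ and $(3)$ are answered in full for the scalar noise. For $(2)$, the only constraints are absolute continuity and a mass at most one at the empty set (Theorem~\ref{ThMin}). For $(3)$, the constraint is the complete positivity of the generating functional (Theorem~\ref{ThCP}).

We know of no earlier study of the range of $u\mapsto\rho_{f_Y}$. The closest work in stochastic analysis prescribes the density itself \cite{FUZ}, or gives conditions for a given filter to be invertible \cite{UZ,UST}. Here only the moduli of the chaos kernels are given, and their directions must be chosen so as to secure both positivity and invertibility. We use the drift of \textsc{F\"ollmer} \cite{FOL,LEH}, and our densities are modelled on \textsc{Riesz} products. Theorem~\ref{ThMin} is a counterpart of the theorem of \textsc{de Leeuw}, \textsc{Kahane} and \textsc{Katznelson} on \textsc{Fourier} coefficients \cite{DKK,NAZ}, from which we borrow the idea of successive corrections. Extracting a symmetric limit by \textsc{Ramsey}'s theorem is the idea behind spreading models \cite{BS}. Theorem~\ref{ThCP} is in the spirit of \textsc{Schoenberg}'s theorem \cite{SCH}, and its passage through spheres of large dimension is familiar from the study of \textsc{Grothendieck}'s inequality \cite{NR}.

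Section~\ref{S2} sets up the notation and provides a supply of invertible filters. Sections~\ref{S3} and~\ref{S4} treat question $(1)$ for the cylindrical and the scalar noise. Section~\ref{S5} treats question $(2)$. Section~\ref{S6} treats question $(3)$ and states what remains open.

\section{Preliminaries and notation}\label{S2}

\subsection{Noises and filters}

The set of \emph{channels} is $\mathbb J=\{1\}$ for the \emph{scalar} noise and $\mathbb J=\N=\{1,2,\dots\}$ for the \emph{cylindrical} noise. Put $S=[0,1]\times\mathbb J$. The space $C([0,1],\R)^{\mathbb J}$ carries the product topology, the product \textsc{Wiener} measure $\mu_W$ and the coordinate process $W$. The \textsc{Wiener} integral of $\xi\in L^2(S)$ is $W(\xi)$, and $H^1$ is the \textsc{Cameron--Martin} space of the paths $h$ with $h_0=0$ and $\dot h\in L^2(S)$. A \emph{likelihood} is a nonnegative $f\in L^2(\mu_W)$ with $Ef=1$.

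Let $B$ have law $\mu_W$. A \emph{filter} maps $B$ to $Y=B+u(B)$, where $u$ is adapted, has values in $H^1$, and has finite \emph{energy} $E\|u\|_{H^1}^2$. The density of the law of $Y$ is denoted by $f_Y$. The filter is \emph{invertible} if it has a realizable inverse, that is, if $B$ is an adapted functional of $Y$. In that case $B$ and $Y$ generate the same filtration. Hence $B$ is the innovation process of $Y$, and the innovation conjecture holds.

\subsection{Spectral densities}

Let $\Fin$ be the set of finite subsets of $[0,1]$. Its \emph{level} $n$ consists of the sets with $|K|=n$, and functions on it are identified with symmetric functions of $n$ distinct times. Let $\lambda$ be the measure on $\Fin$ which gives mass $1$ to $\emptyset$ and equals $dt_1\cdots dt_n/n!$ on level $n$ (see \cite{MEY}).

Write the chaos expansion of $f\in L^2(\mu_W)$ as $f=\sum_n I_n(\hat f_n)/n!$, with $\hat f_n\in L^2(S^n)$ symmetric. The \textsc{Tsirelson} spectral measure of $f$ is $\rho_f=w_f\lambda$, where the \emph{spectral density} is
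$$w_f(\{t_1,\dots,t_n\})=\sum_{j_1,\dots,j_n\in\mathbb J}\hat f_n\big((t_1,j_1),\dots,(t_n,j_n)\big)^2 .$$
Thus $w_f(\emptyset)=(Ef)^2$ and $\int w_f\,d\lambda=Ef^2$, and $f\mapsto w_f$ is continuous from $L^2(\mu_W)$ to $L^1(\lambda)$. For the scalar noise, the \emph{kernel} $\hat f$ is a function on $\Fin$ and $w_f=\hat f^2$. In that case the \textsc{Cameron--Martin} formula gives
\begin{equation}\label{CM}
Ef(W+h)=\int\hat f(K)\prod_{t\in K}\dot h_t\ \lambda(dK),\qquad h\in H^1 .
\end{equation}

Set $(w*w')(K)=\sum_{A\subset K}w(A)w'(K\setminus A)$. This convolution has the unit $\unit$, and $\int w*w'\,d\lambda=\int w\,d\lambda\int w'd\lambda$. For $\tau(\emptyset)=0$ and $w(\emptyset)=1$, put
$$\exp_*\tau=\sum_{k\ge0}\frac{\tau^{*k}}{k!},\qquad \log_*w=\sum_{k\geq1}\frac{(-1)^{k-1}}{k}(w-\unit)^{*k}.$$
Both sums are finite at each $K$, and the two maps are inverse to each other. If $\tau\ge0$ is integrable, then $(\exp_*\tau)\lambda$ is proportional to the law of a \emph{Poisson cluster process}, namely the union of the atoms of a \textsc{Poisson} process on $\Fin$ with intensity $\tau\lambda$. A function $w(K)=w_{|K|}$ is called \emph{exchangeable}. On such functions, $*$ is the multiplication of the series $\sum w_nz^n/n!$.

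A functional \emph{lives on} $D\subset S$ if it is a function of the $W(\xi)$ with $\xi$ vanishing outside $D$. If $f$ and $g$ live on disjoint sets $D$ and $D'$, then
\begin{equation}\label{rules}
w_{fg}=w_f*w_g,\qquad\text{and}\qquad w_{f+g}=w_f+w_g\ \text{ when } Eg=0 .
\end{equation}
Indeed, the kernel of $fg$ at a finite subset of $D\cup D'$ is the product of the kernels of $f$ and $g$ at its two parts. When $Eg=0$, the kernels of $f$ and $g$ have disjoint supports.

\subsection{A supply of invertible filters}

Let $\T$ be the algebra of real functionals given by a series
$$g=\sum_l c_l\,e^{iW(\xi_l)},\qquad \|g\|_\T:=\sum_l|c_l|\,(1+\|\xi_l\|_{L^2(S)})^2<\infty ,$$
where each $\xi_l$ is a real step function involving finitely many channels. We regard the series as part of the data. Such a $g$ is continuous on the path space, $|g|\le\|g\|_\T$, and $\|gg'\|_\T\le\|g\|_\T\|g'\|_\T$. Let $\T_+$ be the set of $g\in\T$ with $Eg=1$ and $\inf g>0$.

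For an almost surely positive likelihood $f$, write $f_t=E[f|\mathcal F_t]=1+\int_0^t\phi_s\cdot dW_s$, and define the \textsc{F\"ollmer} drift $v^f_t=\phi_t/f_t$. For $g\in\T_+$ we use the versions
\begin{equation}\label{explicit}
g_t=\sum_lc_le_l(t),\qquad \phi_t=\sum_l ic_l\,\xi_l(t)\,e_l(t),
\end{equation}
where $e_l(t)=\exp\big(i\int_0^t\xi_l\cdot dW-\frac12\int_t^1|\xi_l|^2ds\big)$. The first lemma is the standard \textsc{Lipschitz} case of invertibility.

\begin{lemma}\label{LemLip}
For $g\in\T_+$, the equation $Y=B+\int_0^\cdot v^g_s(Y)\,ds$ has a unique solution $Y^g$. It is the output of an invertible filter with likelihood $g$ and energy at most $2\log Eg^2$.
\end{lemma}

\begin{proof}
The function $L(t)=\sum_l|c_l|(1+\|\xi_l\|)|\xi_l(t)|$ is square integrable. Since $g_t\geq\inf g$, formula \eqref{explicit} gives, for every path $\omega$ and every $h\in H^1$,
$$|v^g_t(\omega)|\le CL(t),\qquad |v^g_t(\omega+h)-v^g_t(\omega)|^2\le CL(t)^2\int_0^t|\dot h_s|^2ds .$$
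Hence the \textsc{Picard} iteration converges in $H^1$ for every input path, and the solution is unique and adapted. Under $g\mu_W$, the process $W-\int v^g ds$ has law $\mu_W$ by \textsc{Girsanov}'s theorem. By uniqueness, $Y^g$ therefore has law $g\mu_W$. The equation itself expresses $B$ as an adapted functional of $Y^g$. Finally $\log g(Y^g)=\int v^g\cdot dB+\frac12\int|v^g|^2ds$, so the energy is $2E[g\log g]\le2\log Eg^2$.
\end{proof}

\begin{lemma}\label{LemLim}
Let $f^j\in\T_+$ converge in $L^2$ to an almost surely positive $f$, and assume that $Y^j:=Y^{f^j}$ converges in probability. Then $f$ is the likelihood of an invertible filter with energy at most $2\log Ef^2$.
\end{lemma}

\begin{proof}
The limit $Y$ is adapted to $B$ and has law $f\mu_W$. We have $\inf_tf_t>0$ almost surely. Hence the \textsc{It\^o} isometry and \textsc{Doob}'s inequality show that $v^{f^j}\to v^f$ in $\mu_W$-probability, as $L^2(S)$-valued maps. Moreover
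$$\mathbb P(Y^j\in A)+\mathbb P(Y\in A)\le C\mu_W(A)^{1/2}$$
for all $j$ and all \textsc{Borel} sets $A$. It follows that $v^{f^j}(Y^j)-v^f(Y^j)\to0$ in probability. Approximating $v^f$ in $\mu_W$-probability by continuous maps, and using the same bound, we also get $v^f(Y^j)\to v^f(Y)$ in probability. Therefore $Y=B+\int v^f(Y)ds$, which gives the inverse. The energy bound follows from \textsc{Fatou}'s lemma.
\end{proof}

We shall use the following classical fact twice. Let $g_j>0$ be independent, with mean one and summable variances. Then $\prod g_j$ converges in $L^2$, since the partial products form a martingale bounded in $L^2$. The limit is almost surely positive, since $\sum(g_j-1)$ and $\sum(g_j-1)^2$ converge almost surely.

\begin{lemma}\label{LemProd}
Let $g_j\in\T_+$ have summable variances. Assume that the step functions of $g_j$ vanish outside $D_j$, where the sets $D_j\subset S$ are disjoint. Then $f=\prod g_j$ is the likelihood of an invertible filter with energy at most $2\log Ef^2$.
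\end{lemma}

\begin{proof}
Put $f^j=g_1\cdots g_j$. By \eqref{explicit}, $v^{f^j}=v^{g_1}+\dots+v^{g_j}$. The drift $v^{g_k}$ vanishes outside $D_k$, and it is unchanged by a shift $h$ with $\dot h=0$ on $D_k$. The equations thus decouple, and $Y^{f^j}-B=\sum_{k\le j}(Y^{g_k}-B)$. The terms of this sum are orthogonal in $H^1$, and their energies are at most $2\operatorname{Var}g_k$. Hence $Y^{f^j}$ converges, and Lemma~\ref{LemLim} applies.
\end{proof}

\subsection{Boxes}

Let $I_1,\dots,I_n$ be distinct open dyadic intervals of the same length $\ell=2^{-k}$. The \emph{box} $Q$ with these sides, of level $n$ and generation $k$, is the set of all $\{t_1,\dots,t_n\}$ with $t_i\in I_i$. Its measure is $\lambda(Q)=\ell^n$. For $b,\eta>0$, define on one channel the centred element of $\T$
\begin{equation}\label{block}
x_{Q,b,\eta}=b\,\eta^{-n}e^{n\eta^2\ell/2}\prod_{i=1}^n\sin\big(\eta W(1_{I_i})\big).
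\end{equation}
The functional $\exp(i\eta W(1_I)+\eta^2\ell/2)$ has kernel $(i\eta)^{|K|}1_{K\subset I}$. Hence the kernel of $x=x_{Q,b,\eta}$ satisfies
\begin{equation}\label{blockker}
|\hat x(K)|=b\,\eta^{|K|-n}\quad\text{if $K\subset\textstyle\bigcup I_i$ and every $|K\cap I_i|$ is odd,}
\end{equation}
and it vanishes otherwise. In particular $w_x$ vanishes below level $n$ and equals $b^21_Q$ on level $n$.

\section{Spectral factorization for the cylindrical Wiener noise}\label{S3}

\begin{theorem}\label{ThFact}
Let $w\ge0$ be integrable on $\Fin$, with $w(\emptyset)=1$, and let $\tau=\log_*w$. Assume that
\begin{enumerate}
\item[{\rm (H)}] for some $c>0$ we have $\tau(K)\ge c^{|K|}$ for all $K\ne\emptyset$, and on each level $\tau$ is lower semicontinuous at almost every point.
\end{enumerate}
Then there is an invertible filter of the cylindrical \textsc{Wiener} noise such that $\rho_{f_Y}=w\lambda$. Its likelihood is almost surely positive, and its energy is at most $2\log\int w\,d\lambda$.
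\end{theorem}

As in the linear theory, we first realize the logarithm and then exponentiate.

\begin{lemma}\label{LemLog}
Under {\rm(H)}, there is a sequence $(x_j)$ of functionals of the form \eqref{block} such that $\tau=\sum_jw_{x_j}$ almost everywhere.
\end{lemma}

\begin{proof}
Call $K$ generic if it contains no dyadic rational. Consider a function $r\ge0$ on level $n$ which is lower semicontinuous at almost every point. Let $r^{(k)}$ equal $\inf_Qr$ on each box $Q$ of generation $k$, and zero elsewhere. At generic points, $r^{(k+1)}-r^{(k)}$ is a finite nonnegative combination of indicators of boxes. Also $r^{(k)}\to r$ at every generic point of lower semicontinuity. Hence
\begin{equation}\label{exhaust}
r=\sum_{l\geq1}b_l^2\,1_{Q_l}\quad\text{almost everywhere,}
\end{equation}
for a finite or infinite sequence of boxes $Q_l$ and of numbers $b_l>0$.

By induction on $n$, we construct functionals $x_{n,l}$ attached to boxes of level $n$, such that
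\begin{equation}\label{spill}
w_{x_{n,l}}(K)\le2^{-n-l}c^{|K|}\qquad\text{for }|K|>n .
\end{equation}
Suppose that this is done below level $n$, and consider on level $n$ the function $r=\tau-\sum_{k<n}\sum_lw_{x_{k,l}}$. By \eqref{spill} the series converges uniformly and its sum is at most $c^n$, so $r\ge0$. By \eqref{blockker} its terms are constant near each generic point. Thus $r$ is lower semicontinuous at almost every point, and it has a decomposition \eqref{exhaust}.

Put $x_{n,l}=x_{Q_l,b_l,\eta_l}$, with $\eta_l^2\le c$. On a level $m>n$ its spectral density is at most
$$b_l^2\eta_l^{2(m-n)}\le b_l^2\eta_l^2\,c^{m-n-1},$$
so \eqref{spill} holds when $\eta_l$ is small. The densities constructed so far add up to $\tau$ on level $n$, and the later ones vanish on that level.
\end{proof}

\begin{lemma}\label{LemExp}
Let $x$ be of the form \eqref{block}. On any infinite set of channels there is a $g\in\T_+$ with $w_g=\exp_*w_x$.
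\end{lemma}

\begin{proof}
Choose an integer $N$ such that $y=x/\sqrt N$ satisfies $\|y\|_\T\le1/3$. Let $y_{k,i}$, $1\le i\le k$, be copies of $y$ on pairwise distinct channels, and set
$$g_0=1+\sum_{k\ge1}\frac{y_{k,1}\cdots y_{k,k}}{\sqrt{k!}} .$$
Then $\|g_0-1\|_\T\le1/2$ and $Eg_0=1$, so $g_0\in\T_+$. By \eqref{rules}, $w_{g_0}=\exp_*(w_x/N)$. Take for $g$ the product of $N$ copies of $g_0$ on disjoint infinite sets of channels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThFact}]
Since $\tau\geq0$, we have $\int\tau\,d\lambda=\log\int w\,d\lambda<\infty$. Split $\N$ into infinitely many infinite sets. On the $j$-th one, let $g_j$ be given by Lemma~\ref{LemExp} for the functional $x_j$ of Lemma~\ref{LemLog}. Then $Eg_j^2=\exp(Ex_j^2)$ and $\sum_j Ex_j^2=\int\tau\,d\lambda$, so Lemma~\ref{LemProd} applies to $f=\prod g_j$. By \eqref{rules}, the spectral density of $g_1\cdots g_j$ is $\exp_*(w_{x_1}+\dots+w_{x_j})$. It converges to $w_f$ in $L^1(\lambda)$, and to $\exp_*\tau=w$ almost everywhere.
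\end{proof}

\begin{corollary}\label{CorEx}
Hypothesis {\rm(H)} holds in the following two cases.
\begin{enumerate}[(i)]
\item $w=\unit+\sigma$, where $\sigma\geq0$ is integrable, continuous on each level and bounded away from zero on level one, with $\sigma(\emptyset)=0$ and $\sigma*\sigma\le\sigma$.
\item $w\lambda$ is proportional to the law of a set of $N$ independent uniform points, where the numbers $p_n=\mathbb P(N=n)$, $n\geq0$, are positive and satisfy $p_n^2\le p_{n-1}p_{n+1}$ for $n\geq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i) the powers $\sigma^{*k}$ decrease, so $\tau\ge\sigma-\sigma^{*2}/2\ge\sigma/2$. On level $n$ we have $\sigma(K)\ge\sigma^{*n}(K)=n!\prod_{t\in K}\sigma(\{t\})$, and $\tau$ is continuous.

In case (ii), $w_n=n!\,p_n/p_0$. By \textsc{Kaluza}'s theorem \cite{KAL}, log-convexity implies $\sum_n(p_n/p_0)z^n=1/(1-q(z))$, where $q(z)=(p_1/p_0)z+\cdots$ has nonnegative coefficients. Hence $\sum_n\tau_nz^n/n!=\sum_kq(z)^k/k$, and $\tau_n\ge(n-1)!\,(p_1/p_0)^n$.
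\end{proof}

\begin{corollary}\label{CorRes}
Let $w$ be as in Theorem~\ref{ThFact}, and let $T_1,\dots,T_p$ be a partition of $[0,1]$ into intervals. There is an invertible filter of the scalar noise such that $(|K\cap T_1|,\dots,|K\cap T_p|)$ has the same distribution under $\rho_{f_Y}$ as under $w\lambda$. In particular, every law $(p_n)$ as in Corollary~\ref{CorEx}(ii) is the law of $|K|$ under the normalized spectral measure of an invertible scalar filter.
\end{corollary}

\begin{proof}
Cut $T_i$ into intervals $T_{i,j}$, $j\in\N$, and map $T_i\times\{j\}$ affinely onto $T_{i,j}$. This induces a unitary map $U:L^2([0,1]\times\N)\to L^2([0,1])$. It preserves step functions and disjointness of supports, and it intertwines the multiplications by $1_{T_i}$. Replace each $\xi_l$ by $U\xi_l$ in the factors $g_j$ of the proof of Theorem~\ref{ThFact}. Lemma~\ref{LemProd} applies to the new factors, and the kernels of their product are $U^{\otimes n}\hat f_n$.
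\end{proof}

\begin{remark}
The lower bound in (H) cannot be replaced by $\tau\ge0$. The following argument is that of \cite{SB}. Let $\tau$ be the indicator of the pairs $\{s,t\}$ with $s<1/2<t$, and suppose that a likelihood $f$ has $w_f=\exp_*\tau$. Take unit vectors $\xi,\zeta\in L^2(S)$ carried by the first and the second half of $[0,1]$. Under $f\mu_W$, each of $X=W(\xi)$ and $Z=W(\zeta)$ is standard Gaussian. The normalized \textsc{Hermite} polynomials satisfy $E[h_n(Z)|X]=\gamma_nh_n(X)$, with $\gamma_n^2\le\rho_f(|K|=2n)\le1/n!$. Comparing leading coefficients in $E[Z^{2n}|X]\ge(\gamma_1X)^{2n}$ gives $\gamma_{2n}\ge\gamma_1^{2n}$ for all $n$. So $\gamma_1=0$ for all $\xi,\zeta$, which contradicts $w_f=\tau$ on level two.
\end{remark}

\section{The scalar Wiener noise : a Ramsey obstruction}\label{S4}

From now on the noise is scalar. The spectral density then determines $\hat f$ up to a measurable sign, which may oscillate at all scales. The next theorem shows that such oscillations cannot get round a finite dimensional positivity constraint.

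Let $T_1,\dots,T_p$ be disjoint nonempty open intervals in $[0,1]$. For a multi-index $\alpha$, let $\Fin_\alpha$ be the set of all $K\subset\bigcup T_i$ such that $|K\cap T_i|=\alpha_i$ for every $i$.

\begin{theorem}\label{ThRamsey}
Let $f\in L^2(\mu_W)$, and let $\mathcal I$ be a closed interval which contains $Ef(W+h)$ for every $h\in H^1$. (For a likelihood one may take $\mathcal I=[0,\infty)$.) Assume that $a_\alpha\le\sqrt{w_f}\le A_\alpha$ almost everywhere on $\Fin_\alpha$, where
\begin{equation}\label{entire}
\sum_\alpha A_\alpha R^{|\alpha|}/\alpha!<\infty\qquad\text{for all }R>0 .
\end{equation}
Then there are real numbers $b_\alpha$, with $b_0=Ef$ and $a_\alpha\le|b_\alpha|\le A_\alpha$, such that
$$\sum_\alpha b_\alpha\frac{y^\alpha}{\alpha!}\in\mathcal I\qquad\text{for every }y\in\R^p .$$
\end{theorem}

\begin{proof}
We use the product \textsc{Ramsey} theorem \cite[Section 5.1]{GRS}. Given $\alpha$, $L$ and a number of colours, it provides an $N$ with the following property. If $P'_1,\dots,P'_p$ are disjoint sets of size $N$, and the sets having $\alpha_i$ points in each $P'_i$ are coloured, then there are $P_i\subset P'_i$ of size $L$ such that all these sets contained in $\bigcup P_i$ have the same colour. By iteration, finitely many $\alpha$ can be treated at once.

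Fix $L$. For $1\le|\alpha|\le L$, give $K\in\Fin_\alpha$ the colour $\lfloor L\hat f(K)\rfloor$. Outside a null set this uses finitely many colours. Take the corresponding $N$, and draw $N$ independent uniform points in each $T_i$. Almost surely, every nonempty subset of the drawn points is a \textsc{Lebesgue} point of the kernel of its level, at which the assumed bounds hold. Fix such a draw. We obtain sets $P_i\subset T_i$ of size $L$, and numbers $b^L_\alpha$ with $a_\alpha\le|b^L_\alpha|\le A_\alpha$, such that
$$|\hat f(K)-b^L_\alpha|\le1/L\qquad\text{for }K\in\Fin_\alpha,\ K\subset\textstyle\bigcup P_i,\ |\alpha|\le L .$$
Here $b_0^L=Ef$.

For small $\varepsilon$, let $\varphi_i$ be the uniform probability density on the $\varepsilon$-neighbourhood of $P_i$. Formula \eqref{CM}, with $\dot h=\sum_iy_i\varphi_i$, gives
\begin{equation}\label{prelimit}
\sum_\alpha m_\alpha\frac{y^\alpha}{\alpha!}\in\mathcal I\qquad\text{for all }y\in\R^p .
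\end{equation}
Here $m_\alpha$ is the mean of $\hat f$ at the random set formed by $\alpha_i$ independent points of density $\varphi_i$, $1\le i\le p$. In particular $|m_\alpha|\le A_\alpha$ for every $\alpha$.

Two of these random points lie near the same point of $\bigcup P_i$ with probability at most $|\alpha|^2/L$. Otherwise, conditionally on the centres, we are averaging $\hat f$ over a small cube around a \textsc{Lebesgue} point. Hence, for $\varepsilon=\varepsilon_L$ small enough,
$$|m_\alpha-b^L_\alpha|\le(2+2A_\alpha|\alpha|^2)/L\qquad\text{for }|\alpha|\le L .$$
Along a subsequence of values of $L$, each $b_\alpha^L$ converges to some $b_\alpha$, and so does $m_\alpha$. By \eqref{entire} and dominated convergence, we may pass to the limit in \eqref{prelimit}.
\end{proof}

If $w_f$ is constant on each $\Fin_\alpha$, we may take $a_\alpha=A_\alpha$. Condition \eqref{entire} then follows from the integrability of $w_f$ and the \textsc{Cauchy--Schwarz} inequality, because $\lambda(\Fin_\alpha)=\prod_i|T_i|^{\alpha_i}/\alpha!$.

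The two examples in Section 2 of \cite{LAS} are exchangeable. For an integrable exchangeable $w\geq0$ with $w_0=1$, and for signs $s=(s_m)_{m\geq1}$, define the entire function
$$F_s(y)=1+\sum_{m\ge1}s_m\sqrt{w_m}\,\frac{y^m}{m!} .$$
Say that $w$ is \emph{realized on} $[0,t]$ if $w(K)1_{K\subset[0,t]}$ is the spectral density of a scalar likelihood.

\begin{corollary}\label{CorExch}
\begin{enumerate}[(i)]
\item If $w$ is realized on $[0,t]$ for some $t>0$, then some $F_s$ is nonnegative on $\R$.
\item Suppose that $w_m=0$ for all large $m$. Then $w$ is realized on $[0,t]$ for some $t>0$ if and only if some $F_s$ has no real zero. In that case it is realized by an invertible filter for all small $t$.
\item Suppose that $w_m\le C^{2m}$ for all $m$. Then $\unit+\varepsilon(w-\unit)$ is the spectral density of a bounded scalar likelihood for some $\varepsilon>0$ if and only if some $F_s$ is bounded on $\R$.
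\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) and the necessity in (iii) are Theorem~\ref{ThRamsey} with $p=1$.

For the necessity in (ii), let $f$ realize $w$, and let $f_{(n)}\ne0$ be its chaos component of highest order. The functional $g=f(\cdot+h)$ is nonnegative and has the same highest component. Hypercontractivity \cite[Chapter 5]{JAN} gives $\|g\|_4\le3^{n/2}\|g\|_2$. By \textsc{H\"older}'s inequality,
$$Eg=\|g\|_1\ge3^{-n}\|g\|_2\ge3^{-n}\|f_{(n)}\|_2 .$$
Apply Theorem~\ref{ThRamsey} with $\mathcal I=[3^{-n}\|f_{(n)}\|_2,\infty)$.

For the converses, put $F=F_s$ and $\Phi_t=\sum_k(-t/2)^kF^{(2k)}/k!$. Then $E\Phi_t(W_t+y)=F(y)$. By \eqref{CM}, the spectral density of $\Phi_t(W_t)$ is therefore $w(K)1_{K\subset[0,t]}$.

In case (ii), $F$ is a positive polynomial, so each of its derivatives is bounded by a multiple of $F$. For small $t$ we get $\Phi_r\ge F/2$ for all $r\le t$. The \textsc{F\"ollmer} drift of $\Phi_t(W_t)$ is $1_{r\le t}(\Phi_r'/\Phi_r)(W_r)$. It is bounded and uniformly \textsc{Lipschitz} in $W_r$, so the proof of Lemma~\ref{LemLip} provides an invertible filter.

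In case (iii), $F$ is bounded on $\R$ and has exponential type at most $C$. \textsc{Bernstein}'s inequality \cite[Chapter 11]{BOA} gives $\|F^{(k)}\|_\infty\le C^k\|F\|_\infty$, so $\Phi_1$ is bounded. Take $f=1+\sqrt\varepsilon\,(\Phi_1(W_1)-1)$ with $\varepsilon$ small.
\end{proof}

\begin{corollary}\label{CorTriples}
There is an $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $r>0$, let
$$\tau(K)=r^{|K|}\big(1_{|K|=3}+\varepsilon^{|K|}\big),\qquad K\neq\emptyset .$$
Then $(\exp_*\tau)\lambda$ is the spectral measure of an invertible filter of the cylindrical noise, but it is not the spectral measure of any scalar likelihood.
\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{ThFact}. For the second one we may take $r=1$, since $r$ only rescales the variable of $F_s$. Let $w=\exp_*\tau$ and $y=12^{1/3}$. If $F_s(y)\geq0$ and $F_s(-y)\ge0$, then
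\begin{equation}\label{test}
\sqrt{w_3}\,y^3/3!\le\sum_{m\ne3}\sqrt{w_m}\,y^m/m! .
\end{equation}
For $\varepsilon=0$, only the terms with $m=3k$ are nonzero, and they equal $d_k=12^k(6^kk!\,(3k)!)^{-1/2}$. We have $d_0=1$, $d_1=2$, $d_2<0.64$, and $d_{k+1}/d_k<0.13$ for $k\ge2$. So the left side of \eqref{test} is $2$ and the right side is less than $7/4$. Each $w_m$ is continuous and nondecreasing in $\varepsilon$, and the series converges for $\varepsilon=1$. By dominated convergence, \eqref{test} fails for small $\varepsilon$, and Corollary~\ref{CorExch}(i) concludes.
\end{proof}

By Corollary~\ref{CorRes}, this obstruction cannot be detected from the numbers of points in the cells of any single finite partition into intervals.

\section{Minorants of spectral measures : application to the innovation problem}\label{S5}

\begin{theorem}\label{ThMin}
For a finite measure $\sigma$ on $\Fin$, the following are equivalent.
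\begin{enumerate}[(i)]
\item $\sigma\le\rho_f$ for some scalar likelihood $f$.
\item $\sigma\le\rho_{f_Y}$ for some invertible scalar filter with $f_Y\in L^2(\mu_W)$.
\item $\sigma\ll\lambda$ and $\sigma(\{\emptyset\})\le1$.
\end{enumerate}
The filter can be chosen with energy at most $66\,m$, where $m=\sigma(K\ne\emptyset)$.
\end{theorem}

The order of this bound is optimal. Indeed $\hat f_Y(\{t\})=E\dot u_t$, so the energy is at least $m$ when $\sigma$ is carried by level one.

With a single channel, we obtain independence by fast modulation. Let $\mathcal D$ be the set of elements of $\T_+$ whose series is finite and involves only dyadic step functions.

\begin{lemma}\label{LemStep}
Let $g\in\mathcal D$, $n\geq1$ and $\varepsilon>0$. Let $\beta\ge0$ be a function on level $n$ which is constant on each box of some generation and vanishes outside these boxes. Then there is a $g'=g\prod_{i\le q}(1+x_i)\in\mathcal D$ with the following properties.
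\begin{enumerate}[(a)]
\item The $x_i$ are centred and mutually independent. They are jointly independent of the increments of $W$ over the dyadic intervals of a generation which may be prescribed in advance.
\item $|x_i|\le1/2$ and $\sum_iEx_i^2\le2\int\beta^2d\lambda$.
\item $\hat g'=\hat g$ below level $n$, and $|\hat g'-\hat g|=\beta$ almost everywhere on level $n$.
\item $E\|Y^{g'}-Y^g\|_\infty\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta$ with $\eta^{-n}\max\beta\le1/4$. Subdivide the boxes until their side $\ell$ satisfies $n\eta^2\ell\le\log2$. Treating the boxes one after the other, we may assume that $\beta=b1_Q$ and construct a single factor. Put $x=x_{Q,b,\eta}$. Then $|x|\le1/2$, and by \eqref{blockker}
$$Ex^2=b^2\eta^{-2n}\sinh^n(\eta^2\ell)\le b^2\ell^ne^{n\eta^2\ell}\le2b^2\lambda(Q).$$

Let $r_k$ be the \textsc{Rademacher} function which alternates between $1$ and $-1$ on the dyadic intervals of generation $k$. The map $R_k\omega=\int_0^\cdot r_k\,d\omega$ preserves $\mu_W$. We take $g^{(k)}=g\,(1+x\circ R_k)$ with $k$ large. The functions $r_k1_{I_i}$ are then orthogonal to all the step functions of generation less than $k$. This gives (a) and (b). It also shows that $g(W+h)$ and $x\circ R_k(W+h)$ are independent for every $h$. By \eqref{CM}, the kernel of $g^{(k)}$ is therefore $\hat g+\hat g*\widehat{x\circ R_k}$. Since $\hat g(\emptyset)=1$ and $\widehat{x\circ R_k}(K)=\hat x(K)\prod_{t\in K}r_k(t)$, we obtain (c).

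It remains to prove (d). Let $\xi_l$ and $\zeta_j$ be the step functions of $g$ and of $1+x$. When \eqref{explicit} is applied to $g^{(k)}$, each exponential is the product of the exponentials of the two factors and of $\exp(-\int_t^1r_k\xi_l\zeta_j\,ds)$. This last term tends to $1$ uniformly in $t$. The sums are finite and the denominators are bounded below, so
$$v^{g^{(k)}}_t(\omega)=v^g_t(\omega)+r_k(t)\,v_t^{1+x}(R_k\omega)+o(1),$$
uniformly in $(t,\omega)$. The densities $g^{(k)}$ are uniformly bounded, and $R_k$ preserves $\mu_W$. Hence
$$E\sup_t\Big|\int_0^tr_k(s)\,v_s^{1+x}(R_kY^{g^{(k)}})\,ds\Big|\le C\,E\sup_t\Big|\int_0^tr_k(s)\,v^{1+x}_s(W)\,ds\Big| .$$
The right side tends to zero by dominated convergence, because $r_k\to0$ weakly in $L^2([0,1])$. Finally, $v^g_t$ is \textsc{Lipschitz} for the uniform norm on $[0,t]$, uniformly in $t$, since $g$ involves finitely many step functions. \textsc{Gronwall}'s lemma gives (d) for large $k$.
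\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMin}]
Clearly (ii) implies (i), and (i) implies (iii). Assume (iii), with $m>0$; if $m=0$, take $u=0$. Write $\sigma=a^2\lambda$ with $a\geq0$, and let $m_n$ be the mass of level $n$. Denote by $\|\cdot\|_{(n)}$ the $L^2(\lambda)$ norm on level $n$. Put
$$M=e^{33m},\qquad\theta_j=1+2^{-j},\qquad\varepsilon_{j-1}^2=2^{-j}m\,(1+4^{j+3}M)^{-j}.$$

Starting from $f^0=1$, we multiply repeatedly by factors given by Lemma~\ref{LemStep}, each independent of all the previous ones. The tolerances in (d) are taken summable. Call $Ex_i^2$ the \emph{cost} of the factor $1+x_i$. As long as the total cost is at most $33m$, the current product $g$ satisfies $Eg^2\le M$. We show that round $j$ can turn $f^{j-1}$ into an $f^j\in\mathcal D$ such that
\begin{equation}\label{round}
\big\|(\theta_ja-|\hat f^j|)_+\big\|_{(n)}\le\varepsilon_j\qquad\text{for }1\le n\le j,
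\end{equation}
at a cost of at most $2^{-j}m+32m_j$. These bounds add up to $33m$.

In round $j$ we treat the levels $n=1,\dots,j$ in increasing order. Let $g$ be the current product, and let $D$ be the subset of level $n$ where $|\hat g|<\theta_ja$. Averaging $4a1_D$ over the boxes of a large generation gives a function $\beta$ with
$$\|\beta-4a1_D\|_{(n)}\le\varepsilon_j,\qquad\int\beta^2d\lambda\le16\,\sigma(D).$$
Apply Lemma~\ref{LemStep} with this $\beta$, at a cost of at most $32\sigma(D)$. On $D$ we have $|\hat g'|\ge\beta-2a$. On the rest of level $n$ we have $|\hat g'|\ge\theta_ja-\beta$. In both cases
$$|\hat g'|\ge\theta_ja-|\beta-4a1_D| .$$
The later steps of the round do not change level $n$, so \eqref{round} holds.

We now bound the cost. The step at level $j$ costs at most $32m_j$. For $n<j$, let $\kappa_n$ be the cost of the first $n$ steps of the round. Just before step $n$, the orthogonality of martingale increments gives $\|g-f^{j-1}\|_2^2\le M\kappa_{n-1}$. On $D$ we have
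$$2^{-j}a\le\theta_{j-1}a-|\hat g|\le(\theta_{j-1}a-|\hat f^{j-1}|)_++|\hat g-\hat f^{j-1}| .$$
By \eqref{round} for the previous round, $\sigma(D)\le2\cdot4^j(\varepsilon_{j-1}^2+M\kappa_{n-1})$. Therefore
$$\varepsilon_{j-1}^2+M\kappa_n\le(1+4^{j+3}M)(\varepsilon_{j-1}^2+M\kappa_{n-1}).$$
By the choice of $\varepsilon_{j-1}$, this gives $\kappa_n\le2^{-j}m$ for all $n<j$, as required.

The factors are independent and have summable variances. So $f^j$ converges in $L^2$ to an almost surely positive $f$ with $Ef^2\le M$. By (d) the outputs converge. Lemma~\ref{LemLim} then provides an invertible filter with likelihood $f$ and energy at most $66m$. Letting $j\to\infty$ in \eqref{round}, we get $|\hat f|\ge a$ almost everywhere on every level $n\geq1$. Finally, $\rho_f(\{\emptyset\})=1$.
\end{proof}

\begin{corollary}
For every scalar likelihood $f$, there is an observation $Y$ which satisfies the innovation conjecture, with $f_Y\in L^2(\mu_W)$ and $\rho_{f_Y}\ge\rho_f$.
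\end{corollary}

\begin{proof}
Apply Theorem~\ref{ThMin} to $\sigma=\rho_f$.
\end{proof}

Thus no attainable lower bound on the spectral measure, whether on the tail of $|K|$ or on the clustering of the points of $K$, can imply that the innovation conjecture fails.

\section{Spectral random sets seen through a window, and further questions}\label{S6}

Following \cite{LAS}, the \emph{spectral random set} of a likelihood $f$ is the random set $K$ with law $\rho_f/Ef^2$. Fix $t\in(0,1)$, and let $\pi^t_f$ be the law of $K\cap[0,t]$. For a finite measure $\pi$ on $\Fin$ and a measurable function $r$ with values in $[-1,1]$, put
$$G_\pi(r)=\int\prod_{s\in K}r(s)\ \pi(dK).$$
If $W$ and $W'$ are jointly Gaussian Brownian motions with $E[W_sW'_{s'}]=\int_0^{s\wedge s'}r$, the chaos expansion gives
\begin{equation}\label{Mehler}
E[f(W)f(W')]=G_{\rho_f}(r).
\end{equation}
A matrix is \emph{completely positive} if it is a finite sum of matrices $zz^{\mathsf T}$, where the vectors $z$ have nonnegative entries. The completely positive matrices of a given size form a closed convex cone \cite{BSM}.

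\begin{theorem}\label{ThCP}
For a probability $\pi$ on the finite subsets of $[0,t]$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\pi$ is a limit in total variation of laws $\pi^t_f$, where the $f$ are scalar likelihoods.
\item The same holds with likelihoods of invertible scalar filters.
\item $\pi\ll\lambda$, and for all $N$, $d$ and all step functions $x_1,\dots,x_N$ from $[0,t]$ to the unit sphere of $\R^d$, the matrix $\big(G_\pi(\langle x_i,x_j\rangle)\big)_{i,j\le N}$ is completely positive.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Condition (iii) is preserved by limits in total variation, so to deduce it from (i) we may take $\pi=\pi_f^t$. Extend all the $x_i$ by one common unit vector on $(t,1]$. Put $W^i=\int_0^\cdot x_i\cdot dZ$, where $Z$ is a Brownian motion in $\R^d$. By \eqref{Mehler}, the matrix in (iii) equals $E[zz^{\mathsf T}]/Ef^2$, with $z_i=f(W^i)\ge0$. It is therefore completely positive.

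Assume (iii). Let $\mathcal C$ be the convex cone of the finite sums $\sum_a\rho_{f_a}$, where the $f_a\in L^2(\mu_W)$ are nonnegative and live on $[0,t]$. We first show that $\pi$ belongs to its total variation closure $\overline{\mathcal C}$.

Cut $[0,t]$ into $p$ equal intervals $T_1,\dots,T_p$. For a measure $\rho\ll\lambda$ carried by the subsets of $[0,t]$, let $\bar\rho$ have the same mass as $\rho$ on each $\Fin_\alpha$ and a constant density there. We claim that $\rho\in\mathcal C$ implies $\bar\rho\in\overline{\mathcal C}$. Cut each $T_i$ into $k$ equal pieces. Permuting the pieces inside each $T_i$ preserves $\mu_W$, and hence preserves $\mathcal C$. So the average $\mathsf A_k\rho$ of $\rho$ over these permutations belongs to $\mathcal C$. Moreover $\mathsf A_k\rho\to\bar\rho$ in total variation. For a bounded uniformly continuous density on one $\Fin_\alpha$, this is the convergence of \textsc{Riemann} sums. The general case follows by density, as the $\mathsf A_k$ are contractions of $L^1(\lambda)$. This proves the claim.

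For $r\in[-1,1]^p$, put $G(r)=\sum_\alpha\pi(\Fin_\alpha)r^\alpha$. This is a continuous function. Given $d$, let $X_i\in\R^d$ be the vector of the increments of $W$ over $d$ equal pieces of $T_i$. Fix a finite $1/d$-net of the unit sphere of $\R^d$, and let $\Theta_i$ be the point of the net nearest to $X_i/|X_i|$. A $p$-tuple of points of the net defines a step function on $[0,t]$. So (iii) provides finitely many nonnegative functions $\psi_a$ on the set of these tuples such that
$$\sum_a\psi_a(x)\psi_a(x')=G\big(\langle x_1,x_1'\rangle,\dots,\langle x_p,x_p'\rangle\big).$$
Let $\rho^d=\sum_a\rho_{\psi_a(\Theta)}\in\mathcal C$. Its mass is $G(1,\dots,1)=1$. Let $W'$ have correlation $r_i$ with $W$ on $T_i$, and define $\Theta'$ from $W'$. By the law of large numbers, $\langle\Theta_i,\Theta_i'\rangle\to r_i$ in probability as $d\to\infty$. By \eqref{Mehler},
$$\sum_\alpha\rho^d(\Fin_\alpha)\,r^\alpha=E\,G\big(\langle\Theta_1,\Theta_1'\rangle,\dots,\langle\Theta_p,\Theta_p'\rangle\big)\longrightarrow G(r).$$
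Hence $\rho^d(\Fin_\alpha)\to\pi(\Fin_\alpha)$ for every $\alpha$. By \textsc{Scheff\'e}'s lemma $\overline{\rho^d}\to\bar\pi$ in total variation, so $\bar\pi\in\overline{\mathcal C}$. When $p$ runs through the powers of two, $\bar\pi\to\pi$ by martingale convergence, since $\pi\ll\lambda$. Thus $\pi\in\overline{\mathcal C}$.

It remains to approximate a probability $\rho=\sum_a\rho_{f_a}\in\mathcal C$. Choose disjoint events $A_a$ of positive probability, determined by $W_1-W_t$, and put $f=\sum_af_a1_{A_a}\,\mu_W(A_a)^{-1/2}$. Formula \eqref{Mehler}, with $r=1$ on $(t,1]$, shows that the image of $\rho_f$ under $K\mapsto K\cap[0,t]$ is $\rho$. Hence $\rho=\pi^t_{f/Ef}$.

Finally, $\T_+$ is $L^2$-dense among the likelihoods. To see this, approximate by a nonnegative continuous periodic function of finitely many increments, take a \textsc{Fej\'er} mean, add a small constant and normalize. Lemma~\ref{LemLip} now gives (ii).
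\end{proof}

\begin{remark}
Question $(1)$ is not settled in full. For the cylindrical noise, hypothesis (H) is sufficient but not necessary, as the polynomial likelihoods of Corollary~\ref{CorExch}(ii) show. For the scalar noise, our necessary and sufficient conditions for exact realization concern only the two exchangeable classes of that corollary. We also do not know whether Theorem~\ref{ThFact} holds for a \textsc{Wiener} noise with finitely many channels, when there are at least two.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BSM} \textsc{Berman, A.}, \textsc{Shaked-Monderer, N.} : \textit{Completely Positive Matrices.} World Scientific (2003)

\bibitem{BOA} \textsc{Boas, R.P.} : \textit{Entire Functions.} Academic Press (1954)

\bibitem{BS} \textsc{Brunel, A.}, \textsc{Sucheston, L.} : On $B$-convex Banach spaces. \textit{Math. Systems Theory} 7, 294--299 (1974)

\bibitem{DKK} \textsc{de Leeuw, K.}, \textsc{Kahane, J.-P.}, \textsc{Katznelson, Y.} : Sur les coefficients de Fourier des fonctions continues. \textit{C. R. Acad. Sci. Paris S\'er. A} 285, 1001--1003 (1977)

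\bibitem{FUZ} \textsc{Feyel, D.}, \textsc{\"Ust\"unel, A.S.}, \textsc{Zakai, M.} : The realization of positive random variables via absolutely continuous transformations of measure on Wiener space. \textit{Probab. Surveys} 3, 170--205 (2006)

\bibitem{FOL} \textsc{F\"ollmer, H.} : Random fields and diffusion processes. In: \textit{\'Ecole d'\'et\'e de Saint-Flour XV--XVII.} Lecture Notes in Math. 1362. Springer (1988)

\bibitem{GRS} \textsc{Graham, R.L.}, \textsc{Rothschild, B.L.}, \textsc{Spencer, J.H.} : \textit{Ramsey Theory.} Second edition. Wiley (1990)

\bibitem{JAN} \textsc{Janson, S.} : \textit{Gaussian Hilbert Spaces.} Cambridge University Press (1997)

\bibitem{KAL} \textsc{Kaluza, T.} : \"Uber die Koeffizienten reziproker Potenzreihen. \textit{Math. Z.} 28, 161--170 (1928)

\bibitem{KOO} \textsc{Koopmans, L.H.} : \textit{The Spectral Analysis of Time Series.} Academic Press (1974)

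\bibitem{LAS} \textsc{Lassalle, R.} : Some applications of the Tsirelson spectral measures to noise filtering problems. arXiv:2307.00611 (2023)

\bibitem{LEH} \textsc{Lehec, J.} : Representation formula for the entropy and functional inequalities. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 885--899 (2013)

\bibitem{MEY} \textsc{Meyer, P.-A.} : \textit{Quantum Probability for Probabilists.} Second edition. Lecture Notes in Math. 1538. Springer (1995)

\bibitem{NR} \textsc{Naor, A.}, \textsc{Regev, O.} : Krivine schemes are optimal. \textit{Proc. Amer. Math. Soc.} 142, 4315--4320 (2014)

\bibitem{NAZ} \textsc{Nazarov, F.L.} : The Bang solution of the coefficient problem. \textit{St. Petersburg Math. J.} 9, 407--419 (1998)

\bibitem{SB} \textsc{Sarmanov, O.V.}, \textsc{Bratoeva, Z.N.} : Probabilistic properties of bilinear expansions of Hermite polynomials. \textit{Theory Probab. Appl.} 12, 470--481 (1967)

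\bibitem{SCH} \textsc{Schoenberg, I.J.} : Positive definite functions on spheres. \textit{Duke Math. J.} 9, 96--108 (1942)

\bibitem{TS1} \textsc{Tsirelson, B.} : Nonclassical stochastic flows and continuous products. \textit{Probab. Surveys} 1, 173--298 (2004)

\bibitem{TS2} \textsc{Tsirelson, B.} : Scaling limit, noise, stability. In: \textit{Lectures on Probability Theory and Statistics.} Lecture Notes in Math. 1840. Springer (2004)

\bibitem{UST} \textsc{\"Ust\"unel, A.S.} : Entropy, invertibility and variational calculus of adapted shifts on Wiener space. \textit{J. Funct. Anal.} 257, 3655--3689 (2009)

\bibitem{UZ} \textsc{\"Ust\"unel, A.S.}, \textsc{Zakai, M.} : Sufficient conditions for the invertibility of adapted perturbations of identity on the Wiener space. \textit{Probab. Theory Relat. Fields} 139, 207--234 (2007)

\end{thebibliography}
\end{document}
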